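\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,urlcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P_c(\R^d)}
\newcommand{\Pt}{\mathcal P_2(\R^d)}
\newcommand{\Leb}{\mathcal L}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OT}{\operatorname{OT}_{\varepsilon}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Exact Convergence of the Sinkhorn Wasserstein Gradient Flow\\
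to Compactly Supported Radial Targets\\ from Generic Initial Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Wasserstein gradient flow of the Sinkhorn divergence toward a compactly supported, rotation-invariant target $p$ on $\R^d$, $d\ge2$, at an arbitrary fixed regularization $\varepsilon>0$. We prove that every stationary law other than $p$, symmetric or not, has a strictly expanding direction at some point of its support. Two convergence results follow, neither of which assumes symmetry of the initial law. The $N$-particle flow converges from almost every initial configuration, and the distance from its limit to $p$ tends to zero as $N\to\infty$. The population flow converges exactly to $p$ from a dense $G_\delta$ set of initial laws on any ball. For compactly supported initial densities, we show that convergence to $p$ can fail only along a trajectory of infinite length. Finally, if $p$ is not carried by finitely many spheres, then after an arbitrarily small random radial tilt of $p$, almost surely the flow converges to the target from every compactly supported radial density.
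\end{abstract}

\section{Introduction}

The Wasserstein gradient flow $(q_t)$ of the Sinkhorn divergence $S_\varepsilon(\cdot,p)$ drives several recent generative models~\cite{wflow,drifting}. The divergence is debiased so that its only minimizer is the target $p$, whatever the value of $\varepsilon$~\cite{feydy}. It is much less clear that the dynamics are unbiased as well. Hardion and Lacombe~\cite{hardion-lacombe} proved convergence when the target is Gaussian and the initial law is a nonsingular Gaussian. For compactly supported laws and an initial density, Feng~\cite{feng} proved that
\[
\limsup_{t\to\infty}W_2^2(q_t,p)<5.013\,\varepsilon d,
\]
and asked for conditions under which the error vanishes at fixed $\varepsilon$.

This paper gives such conditions for a nonparametric class of targets in every dimension $d\ge2$. Let $p$ be any compactly supported law that is invariant under rotations, such as the uniform law on a ball, an annulus or a union of concentric spheres. We impose no regularity on $p$ and no restriction on $\varepsilon$. Writing $V_q$ for the velocity field at the law $q$, we prove that, for every $q\in\Pt$,
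\begin{equation}
V_q=0\ \text{ and }\ DV_q\preceq0\ \text{ on }\supp q
\qquad\Longrightarrow\qquad q=p.
\label{eq:intro}
\end{equation}
From this we deduce
\[
\lim_{N\to\infty}\lim_{t\to\infty}W_2(q^N_t,p)=0
\qquad\text{and}\qquad
\lim_{t\to\infty}W_2(q_t,p)=0.
\]
The first limit holds almost surely for $N$ particles drawn independently from any density. The second holds for a dense $G_\delta$ set of initial laws on any ball. The initial laws need not be symmetric.

We do not prove convergence from every initial density. For a compactly supported density, we show that the only alternative to convergence to $p$ is a trajectory of infinite length. We exclude that alternative for all radial densities when the target is a random radial tilt of a radial law that is not carried by finitely many spheres.

The proof of~\eqref{eq:intro} has two parts. First, an exact identity writes the average expansion of $V_q$ along an infinitesimal rotation as a sum of squares. Hence a stationary law that breaks a continuous symmetry of the target is unstable. Second, a radial stationary law other than $p$ is carried by finitely many spheres, and a count of the zeros of the radial velocity shows that one of these spheres is repelling.

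\subsection{Related work}

Carlier, Chizat, and Laborde~\cite{ccl} constructed the flow on compact convex domains and raised the question of its convergence. Han et al.~\cite{wflow} proved well-posedness in $\R^d$ for compactly supported data, together with a finite-time particle approximation. He et al.~\cite{drifting} showed, for positive densities on a connected domain, that the velocity vanishes only at the target. Singular stationary laws do exist, the Dirac mass at the mean of $p$ being the simplest, and they are the obstacle studied here.

The closest work is Feng~\cite{feng}, whose bound rests on the fact that the flow of a density cannot expand volume on average. That argument uses the trace of $DV_q$. We instead test $DV_q$ against rotation fields and against the radial direction. We borrow from~\cite{feng} the Fourier estimate for the self-plan and the idea of following Jacobians along characteristics. For quadratic interaction energies on closed manifolds with uniform target, Lin and Rigollet~\cite{lin-rigollet} showed that the averaged divergence of the velocity is a sum of squares. Our rotational identity is a counterpart of theirs for the Sinkhorn divergence.

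The radial argument uses classical tools of total positivity, namely the composition formula and P\'olya's generalized Rolle theorem~\cite{karlin,polya}. Zero counting has also been applied recently to stationary points of univariate mixture likelihoods~\cite{em}. Second-order conditions on the support of a measure appear in the theory of interaction energies~\cite{bclr}, and almost sure avoidance of strict saddles is standard in finite dimensions~\cite{lee}. Park and Pego~\cite{park-pego} showed that a nonlocal gradient flow can fail to converge even when all its finite-particle versions converge. This is why we treat particles and densities separately.

\section{Notation}

The symbols $\Pt$ and $\Pc$ denote the probability laws with finite second moment and with compact support. For a closed ball $K$, we write $\mathcal P(K)$ for the laws on $K$. These spaces carry the quadratic Wasserstein distance $W_2$. Lebesgue measure is $\Leb^d$, the Euclidean norm of a vector or tensor is $\norm\cdot$, and the operator norm is $\norm\cdot_{\mathrm{op}}$. We write $DV$ for the Jacobian of a vector field and $H\preceq0$ for a negative semidefinite matrix. We set $m_4(q)=\int\norm x^4\,dq$.

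A measure is \emph{radial} if it is invariant under $SO(d)$. For $d\ge2$, a radial law is a mixture of the uniform laws $\varsigma_r$ on the spheres $\{\norm x=r\}$, $r\ge0$. The origin counts as a sphere of radius zero.

\section{Problem setup and main results}

For $\mu,\nu\in\Pt$, let $\pi_{\mu,\nu}$ be the minimizer in
\[
\OT(\mu,\nu)=\min_{\pi}\left\{\frac12\int\norm{x-y}^2\,d\pi+\varepsilon\KL(\pi\Vert\mu\otimes\nu)\right\},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The Sinkhorn divergence is
\[
S_\varepsilon(\mu,\nu)=\OT(\mu,\nu)-\tfrac12\OT(\mu,\mu)-\tfrac12\OT(\nu,\nu).
\]
We use the following characterization~\cite[Section~4]{nutz}. The minimizer is the only coupling whose density with respect to $\mu\otimes\nu$ has the form $a(x)b(y)e^{x\cdot y/\varepsilon}$ with $a,b$ positive and measurable. The factors are almost everywhere unique up to $(a,b)\mapsto(ca,b/c)$.

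Fix $p\in\Pc$ and $R>0$ with $\supp p\subseteq\{\norm y\le R\}$. For $q\in\Pt$ we may therefore write
\begin{equation}
\pi_{q,p}(dx,dy)=q(dx)\,\frac{e^{x\cdot y/\varepsilon}\beta(dy)}{B(x)},
\qquad
\pi_{q,q}(dx,dz)=e^{x\cdot z/\varepsilon}\alpha(dx)\alpha(dz),
\label{eq:plans}
\end{equation}
where $\beta$ is a probability measure equivalent to $p$, the measure $\alpha$ is equivalent to $q$, and
\[
B(x)=\int e^{x\cdot y/\varepsilon}\beta(dy),\qquad A(x)=\int e^{x\cdot z/\varepsilon}\alpha(dz).
\]
Both $\alpha$ and $\beta$ are uniquely determined, and $q=A\alpha$. Lemma~\ref{lem:continuity} shows that $A$ is finite and smooth everywhere. Throughout, $(X,Y)\sim\pi_{q,p}$ and $(X,Z)\sim\pi_{q,q}$. The conditional laws given $X=x$ are $e^{x\cdot y/\varepsilon}\beta(dy)/B(x)$ and $e^{x\cdot z/\varepsilon}\alpha(dz)/A(x)$, for every $x\in\R^d$. The velocity and its Jacobian are
\begin{equation}
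\begin{aligned}
V_q(x)&=\E[Y\mid X=x]-\E[Z\mid X=x]=\varepsilon\nabla\log\frac BA(x),\\
\varepsilon\,DV_q(x)&=\Cov(Y\mid X=x)-\Cov(Z\mid X=x).
\end{aligned}
\label{eq:velocity}
\end{equation}
The flow is the solution of
\begin{equation}
\partial_tq_t+\nabla\cdot(q_tV_t)=0,\qquad V_t:=V_{q_t}.
\label{eq:flow}
\end{equation}
We call $q\in\Pt$ \emph{stationary} if $V_q=0$ on $\supp q$.

\begin{theorem}[Instability of all spurious stationary laws]\label{thm:static}
Let $d\ge2$ and $\varepsilon>0$, and let $p\in\Pc$ be radial. If $q\in\Pt$ is stationary and $q\ne p$, then $DV_q(z)$ has a positive eigenvalue for some $z\in\supp q$.
\end{theorem}

\begin{theorem}[Convergence at fixed regularization]\label{thm:main}
Let $d\ge2$ and $\varepsilon>0$, and let $p\in\Pc$ be radial.
\begin{enumerate}
\item[(i)] There are numbers $\delta_N\to0$, depending only on $p$ and $\varepsilon$, with the following property. For Lebesgue-almost every $(x_1,\dots,x_N)\in(\R^d)^N$, the flow started at $N^{-1}\sum_i\delta_{x_i}$ converges to a law $q_\infty$ with $W_2(q_\infty,p)\le\delta_N$.
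\item[(ii)] Let $K$ be a closed ball of positive radius. For each $\eta>0$, the bound
\[
\limsup_{t\to\infty}W_2(q_t,p)\le\eta
\]
holds for all $q_0$ in an open dense subset of $\mathcal P(K)$. Consequently $W_2(q_t,p)\to0$ for all $q_0$ in a dense $G_\delta$ subset of $\mathcal P(K)$.
\item[(iii)] Let $q_0\in\Pc$ with $q_0\ll\Leb^d$. Either $W_2(q_t,p)\to0$, or there are $c>0$ and $\Lambda>1$ such that
\begin{equation}
\int_t^{\Lambda t}\norm{V_s}_{L^2(q_s)}\,ds\ge c\qquad\text{for all sufficiently large }t.
\label{eq:nostall}
\end{equation}
In particular, if the trajectory has finite length, then it converges to $p$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Radial initial densities]\label{thm:radial}
Let $d\ge2$ and $\varepsilon>0$. Let $p$ be a radial law on $\{\norm y\le R\}$ that is not carried by finitely many spheres. Let $\theta_1,\theta_2,\dots$ be independent random variables, each having a density, with $\sum_j|\theta_j|R^{2j}<\infty$ almost surely. Define the probability law
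\[
p_\theta(dy)\propto\exp\Bigl(\sum_{j\ge1}\theta_j\norm y^{2j}\Bigr)p(dy).
\]
Then, almost surely, the flow with target $p_\theta$ satisfies $W_2(q_t,p_\theta)\to0$ for every radial $q_0\in\Pc$ with $q_0\ll\Leb^d$.
\end{theorem}

\begin{remark}[Scope of the results]
Theorems~\ref{thm:static} and~\ref{thm:main} hold for every compactly supported radial target. The open dense sets in Theorem~\ref{thm:main}(ii) contain dense sets of smooth densities, but we do not claim that their intersection does. The sequence $\delta_N$ comes from compactness and is not explicit. In Theorem~\ref{thm:radial}, the exceptional event does not depend on $q_0$, and the tilt can be made as small as desired.
\end{remark}

The dilation $x\mapsto x/\sqrt\varepsilon$ turns the flow with parameter $\varepsilon$ into the flow with parameter $1$ and preserves all the hypotheses. \emph{From now on $\varepsilon=1$}, and we write $S(q)=S_1(q,p)$.

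\section{Well-posedness, dissipation and limit points}\label{sec:basic}

In this section $p\in\Pc$ is arbitrary. We quote the following facts from \cite[Appendix~B]{wflow} and \cite[Section~4]{feng}. For $q_0\in\Pc$, equation~\eqref{eq:flow} has a unique global solution whose support is bounded on bounded time intervals. The bound depends only on the time horizon and the support radii of $q_0$ and $p$. The solution is $q_t=(X_t)_\#q_0$, where $\dot X_t=V_t(X_t)$ and $X_0=\mathrm{id}$, and it satisfies
\begin{equation}
S(q_T)+\int_0^T\norm{V_t}_{L^2(q_t)}^2\,dt=S(q_0).
\label{eq:edi}
\end{equation}
For points and laws in a fixed ball, $V_q(x)$ is Lipschitz in $(q,x)$. By Gronwall's inequality, $q_0\mapsto q_t$ is thus continuous on $\mathcal P(K)$ for each $t$. Finally, $S\ge0$ on $\Pc$, with equality only at $p$~\cite[Theorem~1]{feydy}.

The support bound grows with time, so we need a continuity statement on all of $\Pt$.

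\begin{lemma}[Continuity]\label{lem:continuity}
For $q\in\Pt$, the functions $A$ and $B$ are positive and smooth. If $q^n\to q$ in $W_2$, the corresponding functions $A^n,B^n$ converge to $A,B$ locally uniformly with all derivatives. Hence so does $V_{q^n}$ to $V_q$. Moreover, $S(q^n)\to S(q)$.
\end{lemma}

\begin{proof}
Put $k(x)=e^{-\norm x^2/2}$ and $\gamma=\alpha/k$. Then
\[
\pi_{q,q}(dx,dz)=k(x-z)\gamma(dx)\gamma(dz),\qquad A=(k*\gamma)/k.
\]
Since $\pi_{q,q}$ has mass one, $\gamma(Q)^2\le e^{d/2}$ for every unit cube $Q$. Thus $A$ is finite and smooth. The same is clear for $B$.

The bound on cubes holds for each $\gamma^n$. Every subsequence therefore has a further subsequence along which $\gamma^n$ converges vaguely to some $\gamma'$, and $k*\gamma^n\to k*\gamma'$ locally uniformly with all derivatives. Passing to the limit in $q^n=(k*\gamma^n)\gamma^n$ gives $q=(k*\gamma')\gamma'$. Hence $k(x-z)\gamma'(dx)\gamma'(dz)$ is a self-coupling of $q$ of the required product form, and $\gamma'=\gamma$ by uniqueness.

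Similarly, along a subsequence $\beta^n\to\beta'$ weakly on $\supp p$. Then $B^n$ converges locally uniformly, with all derivatives, to $\widetilde B(x)=\int e^{x\cdot y}\beta'(dy)$. For continuous $\psi$, the functions $x\mapsto\int\psi(y)e^{x\cdot y}\beta^n(dy)/B^n(x)$ are uniformly bounded and converge locally uniformly. It follows that $q(dx)e^{x\cdot y}\beta'(dy)/\widetilde B(x)$ has second marginal $p$. In particular $\beta'$ is equivalent to $p$, and uniqueness gives $\beta'=\beta$.

For the last assertion, write $I$ for mutual information and note that
\[
\operatorname{OT}_1(\mu,\nu)=\tfrac12\int\norm x^2\,d(\mu+\nu)-\max_{U\sim\mu,\ U'\sim\nu}\bigl\{\E[U\cdot U']-I(U;U')\bigr\}.
\]
Gluing with an optimal coupling of $\mu$ and $\mu'$ and using data processing shows that replacing $\mu$ by $\mu'$ changes the maximum by at most $W_2(\mu,\mu')(\int\norm y^2d\nu)^{1/2}$. The same holds in the second argument.
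\end{proof}

\begin{lemma}[Fourth moment]\label{lem:moment}
There is $L=L(R,d)$ such that every $q\in\Pc$ satisfies
\begin{equation}
\int\norm x^2x\cdot V_q(x)\,q(dx)\le m_4(q)^{3/4}\bigl(L-m_4(q)^{1/4}\bigr).
\label{eq:moment}
\end{equation}
Along the flow, $m_4(q_t)\le\max\{m_4(q_0),L^4\}$.
\end{lemma}

\begin{proof}
We use the Fourier argument of \cite[Proposition~5.2]{feng}. The quantity
\[
s^{d/2}\iint e^{-s\norm{x-z}^2/2}\gamma(dx)\gamma(dz)
=(2\pi)^{-d/2}\int e^{-\norm\xi^2/(2s)}|\widehat\gamma(\xi)|^2\,d\xi
\]
is nondecreasing in $s$ and equals one at $s=1$. Taking $s=1/2$ gives $\E e^{\norm{X-Z}^2/4}\le2^{d/2}$, so $(\E\norm{X-Z}^4)^{1/4}\le C_d$. The left side of~\eqref{eq:moment} equals
\[
\E\bigl[\norm X^2X\cdot(Y+(X-Z))\bigr]-m_4(q).
\]
H\"older's inequality proves~\eqref{eq:moment} with $L=R+C_d$. The derivative of $m_4(q_t)$ is four times the left side of~\eqref{eq:moment}, which gives the last assertion.
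\end{proof}

\begin{lemma}[Stationary laws and limit points]\label{lem:limit}
Every stationary law has compact support, and the set $\mathcal S$ of stationary laws is compact in $W_2$. For $q_0\in\Pc$, the trajectory is relatively compact in $W_2$, and its limit points as $t\to\infty$ belong to $\mathcal S$. Either $q_t\to p$, or $p$ is not a limit point.
\end{lemma}

\begin{proof}
Let $q$ be stationary. On $\supp q$ we have $\norm{\nabla\log A}=\norm{\nabla\log B}\le R$. Convexity of $\log A$ then gives
\[
\log A(x)\le\log A(0)+R\norm x,\qquad x\in\supp q.
\]
For each $z\in\supp q$, integrating only over the unit ball about $z$ gives $\log A(x)\ge x\cdot z-\norm x-C_z$. Suppose that $x_n\in\supp q$, $\norm{x_n}\to\infty$ and $x_n/\norm{x_n}\to e$. The two bounds imply $e\cdot z\le R+1$ for all $z\in\supp q$. This is false for $z=x_n$ with $n$ large, so the support is bounded.

Now~\eqref{eq:moment} gives $m_4\le L^4$ on $\mathcal S$. Sets with bounded fourth moment are relatively compact in $W_2$, and this applies both to $\mathcal S$ and to the trajectory. Testing against compactly supported cutoffs and using Lemma~\ref{lem:continuity}, we obtain
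\begin{equation}
q^n\to q,\quad\norm{V_{q^n}}_{L^2(q^n)}\to0\qquad\Longrightarrow\qquad q\in\mathcal S.
\label{eq:closed}
\end{equation}
In particular $\mathcal S$ is closed.

Let $q_{t_n}\to q$ with $t_n\to\infty$. By~\eqref{eq:edi}, there are $s_n\in[t_n,t_n+1]$ with $\norm{V_{s_n}}_{L^2(q_{s_n})}\to0$, and
\[
W_2(q_{t_n},q_{s_n})\le\int_{t_n}^{t_n+1}\norm{V_s}_{L^2(q_s)}\,ds\to0.
\]
Thus $q\in\mathcal S$ by~\eqref{eq:closed}. All limit points have the same energy $\lim_tS(q_t)$, so either all of them equal $p$ or none does.
\end{proof}

\section{Additional auxiliary results}

\subsection{The spherical kernel and weighted derivatives}

The average of $e^{x\cdot y}$ over the sphere $\norm y^2=\sigma$ is $\kappa(\norm x^2\sigma)$, where
\[
\kappa(t)=\sum_{m\ge0}c_mt^m,\qquad c_m=\frac1{(2m)!}\int y_1^{2m}\,\varsigma_1(dy)>0.
\]
The function $\kappa$ is entire, with $\kappa(0)=1$ and $|\kappa(t)|\le e^{\sqrt{|t|}}$. The next lemma expresses the extended total positivity of $\kappa(\rho\sigma)$; compare~\cite{karlin}.

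\begin{lemma}\label{lem:kernel}
Let $\lambda_1,\dots,\lambda_M\ge0$, with repetitions allowed. There are positive real-analytic functions $\kappa_0,\dots,\kappa_M$ on $[0,\infty)^2$, with $\kappa_0(\rho,\sigma)=\kappa(\rho\sigma)$, such that for $0\le j<M$,
\begin{equation}
u_j(\rho)\,\partial_\rho\frac{\kappa_j(\rho,\sigma)}{u_j(\rho)}=(\sigma-\lambda_{j+1})\,\kappa_{j+1}(\rho,\sigma),
\qquad u_j:=\kappa_j(\cdot,\lambda_{j+1}).
\label{eq:chain}
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta(\sigma)=\prod_{i<l}(\sigma_l-\sigma_i)$. Set $\mathcal W_0=1$ and
\[
\mathcal W_j(\rho;\sigma_1,\dots,\sigma_j)=\frac{\det\bigl[\partial_\rho^{\,i-1}\kappa(\rho\sigma_l)\bigr]_{i,l=1}^j}{\Delta(\sigma)}.
\]
The numerator is entire and alternating in the $\sigma_l$, so $\mathcal W_j$ is entire. The Cauchy--Binet formula gives
\[
\mathcal W_j=\sum_{0\le m_1<\dots<m_j}c_{m_1}\cdots c_{m_j}\,\Delta(m)\,\rho^{\sum_im_i-j(j-1)/2}\,\frac{\det[\sigma_l^{m_i}]}{\Delta(\sigma)}.
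\]
The last quotient is a Schur polynomial. It has nonnegative coefficients and equals one for $m=(0,\dots,j-1)$. Hence $\mathcal W_j>0$ when all its arguments are nonnegative. Define
\[
\kappa_j(\rho,\sigma)=\frac{\mathcal W_{j+1}(\rho;\lambda_1,\dots,\lambda_j,\sigma)}{\mathcal W_j(\rho;\lambda_1,\dots,\lambda_j)}.
\]

Suppose first that the $\lambda_i$ are distinct. Let $\mathcal D_j$ be the monic differential operator of order $j$ in $\rho$ that annihilates $\kappa(\rho\lambda_1),\dots,\kappa(\rho\lambda_j)$. Its expression as a quotient of Wronskians gives
\[
\mathcal D_j[\kappa(\rho\sigma)]=\kappa_j(\rho,\sigma)\prod_{i\le j}(\sigma-\lambda_i).
\]
The operator $f\mapsto u_j(\mathcal D_jf/u_j)'$ is monic of order $j+1$ and has the same kernel as $\mathcal D_{j+1}$, so the two coincide. This proves~\eqref{eq:chain} for distinct $\lambda_i$. The general case follows by continuity.
\end{proof}

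In the rest of this subsection, all functions are real-analytic on $[0,\infty)$. A \emph{weighted derivative} of $h$ is a function $a\,(bh)'$ with $a,b>0$. We say that $h$ has property $(P_n)$ if $h\not\equiv0$ and there are $n$ distinct points of $(0,\infty)$ at which $h=0$ and $h'\le0$. Multiplication by a positive function preserves this property.

\begin{lemma}\label{lem:rolle}
Let $h$ have property $(P_n)$ with $n\ge1$. Let $h_1$ be a weighted derivative of $h$, and let $h_2$ be a weighted derivative of $h_1$.
\begin{enumerate}
\item[(a)] If $n\ge2$, then $h_2$ has property $(P_{n-1})$.
\item[(b)] If $h(0)\le0$, then $h_1$ has property $(P_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_1<\dots<\rho_n$ be the given points and write $h_1=a(bh)'$. Then $h_1(\rho_i)\le0$. For $i\ge2$, the function $bh$ is nonconstant on $[\rho_{i-1},\rho_i]$ and vanishes at both ends, so $h_1$ is positive somewhere in this interval.

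Write $h_2=\tilde a(\tilde bh_1)'$. On each of these $n-1$ intervals, $\tilde bh_1$ is nonconstant and attains its maximum at an interior point. There $h_2=0$ and $h_2'\le0$, which proves~(a).

If $h(0)\le0$, then $h_1$ is also positive somewhere in $(\rho_0,\rho_1)$, where $\rho_0=0$. For each $1\le i\le n$, choose a point of $(\rho_{i-1},\rho_i)$ at which $h_1>0$. The first zero of $h_1$ to its right lies in $(\rho_{i-1},\rho_i]$, and $h_1'\le0$ there. This proves~(b).
\end{proof}

\subsection{Escape from an expanding direction}

The following is a quantitative form of the usual invariant-cone argument.

\begin{lemma}\label{lem:escape}
Let $H$ be a symmetric $m\times m$ matrix whose largest eigenvalue is $\lambda>0$. There is $\delta>0$ with the following property. Let $U\subset\R^m$ be a closed ball of radius $r$, and let $b_t$ be a vector field that is continuous in $t$ and $C^1$ in space, with $\norm{Db_t-H}_{\mathrm{op}}\le\delta$ on $U$ for $0\le t\le T$. Then the initial points whose trajectories stay in $U$ throughout $[0,T]$ form a set of Lebesgue measure at most $(2r)^me^{-\lambda T/2}$.
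\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the top eigenspace. Choose $\lambda'\in[0,\lambda)$ at least as large as all the other eigenvalues, and put $\delta=(\lambda-\lambda')/2$. The difference $\zeta$ of two trajectories in $U$ satisfies $\norm{\dot\zeta-H\zeta}\le\delta\norm\zeta$. Hence $Q=\norm{P\zeta}^2-\norm{\zeta-P\zeta}^2$ satisfies
\[
\dot Q\ge2\lambda\norm{P\zeta}^2-2\lambda'\norm{\zeta-P\zeta}^2-2\delta\norm\zeta^2=(\lambda+\lambda')Q.
\]
If $\zeta(0)$ is a top eigenvector, then $e^{\lambda T}\norm{\zeta(0)}^2\le Q(T)\le(2r)^2$. The set in question therefore meets each line parallel to a fixed top eigenvector in a set of diameter at most $2re^{-\lambda T/2}$. Fubini's theorem concludes the proof.
\end{proof}

\section{Main proofs and lemmas}

\subsection{A rotational identity}

The next result requires only one continuous symmetry of the target.

\begin{proposition}[Symmetry breaking is unstable]\label{prop:angular}
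Let $\Omega$ be an antisymmetric matrix, and suppose that $p\in\Pc$ is invariant under the rotations $e^{s\Omega}$, $s\in\R$. Every stationary law $q$ satisfies
\begin{equation}
\int\Omega x\cdot DV_q(x)\,\Omega x\;q(dx)\ge0.
\label{eq:angular}
\end{equation}
If equality holds, then $q$ is invariant under these rotations.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:limit}, all measures below are finite and compactly supported. Define
\[
f_{\mathrm c}(s)=\iint\exp\bigl((e^{s\Omega}x)\cdot y\bigr)\frac{q(dx)}{B(x)}\beta(dy),
\qquad
f_{\mathrm s}(s)=\iint\exp\bigl((e^{s\Omega}x)\cdot z\bigr)\alpha(dx)\alpha(dz).
\]
By~\eqref{eq:plans},
\[
f_{\mathrm c}''(0)=\E\bigl[(\Omega X\cdot Y)^2+\Omega^2X\cdot Y\bigr],
\qquad
f_{\mathrm s}''(0)=\E\bigl[(\Omega X\cdot Z)^2+\Omega^2X\cdot Z\bigr].
\]
Stationarity gives $\E[Y\mid X]=\E[Z\mid X]$. The terms containing $\Omega^2$ therefore agree, and the difference of the conditional second moments equals the difference of the conditional variances. By~\eqref{eq:velocity}, the left side of~\eqref{eq:angular} equals $f_{\mathrm c}''(0)-f_{\mathrm s}''(0)$.

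For the cross term, put $G(y)=\int e^{x\cdot y}B(x)^{-1}q(dx)$. This function is smooth and positive, and $p=G\beta$. Write $\partial_\Omega h(y)=\frac d{ds}\big|_{s=0}h(e^{-s\Omega}y)$. Invariance of $p$ gives $\int\partial_\Omega h\,dp=0$ for smooth $h$. Applying this to $h=\partial_\Omega G/G$, we obtain
\[
f_{\mathrm c}(s)=\int\frac{G(e^{-s\Omega}y)}{G(y)}\,p(dy),
\qquad
f_{\mathrm c}''(0)=\int\frac{\partial_\Omega^2G}G\,dp=\int(\partial_\Omega\log G)^2\,dp.
\]

For the self term, let $T_m=\int x^{\otimes m}\alpha(dx)$. Write $(e^{s\Omega})^{\otimes m}=e^{s\Omega_m}$, where $\Omega_m$ is antisymmetric and $\norm{\Omega_m}_{\mathrm{op}}\le m\norm\Omega_{\mathrm{op}}$. Expanding the exponential gives
\[
f_{\mathrm s}(s)=\sum_{m\ge0}\frac{\langle e^{s\Omega_m}T_m,T_m\rangle}{m!}.
\]
Since $\norm{T_m}$ grows at most geometrically, we may differentiate term by term. Combining the two computations yields
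\begin{equation}
\int\Omega x\cdot DV_q(x)\,\Omega x\;q(dx)
=\int(\partial_\Omega\log G)^2\,dp+\sum_{m\ge1}\frac{\norm{\Omega_mT_m}^2}{m!}.
\label{eq:squares}
\end{equation}
If this vanishes, every moment tensor of $\alpha$ is invariant. A compactly supported measure is determined by its moments, so $\alpha$ is invariant, and hence so is $q=A\alpha$.
\end{proof}

\subsection{Radial stationary laws}

\begin{proposition}[Existence of a repelling sphere]\label{prop:shell}
Let $d\ge2$, let $p\in\Pc$ be radial, and let $q\ne p$ be a radial stationary law. Then $V_q$ is real-analytic and not identically zero, $q$ is carried by finitely many spheres, and $DV_q$ has a positive eigenvalue at some point of $\supp q$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Reduce to one variable.}
By uniqueness, $\alpha$ and $\beta$ are radial. Let $\bar\alpha$ and $\bar\beta$ be their images under $x\mapsto\norm x^2$, and set
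\[
A_0(\rho)=\int\kappa(\rho\sigma)\bar\alpha(d\sigma),\qquad
B_0(\rho)=\int\kappa(\rho\sigma)\bar\beta(d\sigma),\qquad H_0=B_0/A_0.
\]
These functions are positive and analytic on $[0,\infty)$, and
\begin{equation}
V_q(x)=2x\,\frac{H_0'}{H_0}(\norm x^2).
\label{eq:radialV}
\end{equation}
If $H_0$ were constant, uniqueness of Laplace transforms would make $\beta$ proportional to $\alpha$. The two plans in~\eqref{eq:plans} would then coincide, forcing $q=p$. Hence $H_0'\not\equiv0$. Every positive point of the compact set $\supp\bar\alpha$ is a zero of $H_0'$, so there are finitely many such points, say $0<\rho_1<\dots<\rho_n$. Put $\iota=1$ if $q$ charges the origin and $\iota=0$ otherwise.

Suppose, for a contradiction, that $DV_q\preceq0$ on $\supp q$. If $n=0$, then $q=\delta_0$ and $DV_q(0)$ is the covariance of $p$, which forces $p=\delta_0=q$. So $n\ge1$. By~\eqref{eq:radialV},
\[
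H_0'(\rho_i)=0,\qquad H_0''(\rho_i)\le0\quad(1\le i\le n),
\qquad\text{and}\qquad H_0'(0)\le0\ \text{ if }\iota=1.
\]
In particular $H_0'$ has property $(P_n)$.

\medskip\noindent\textbf{Step 2. Remove the atoms of $\bar\alpha$ from left to right.}
Apply Lemma~\ref{lem:kernel} to the list $\rho_1,\rho_1,\dots,\rho_n,\rho_n$, preceded by a single $0$ if $\iota=1$. Its length is $\ell+2$, where $\ell=\iota+2n-2$. Define
\[
Q_j(\sigma)=\prod_{i\le j}(\sigma-\lambda_i),\qquad
A_j=\int Q_j(\sigma)\kappa_j(\cdot,\sigma)\,\bar\alpha(d\sigma),\qquad
B_j=\int Q_j(\sigma)\kappa_j(\cdot,\sigma)\,\bar\beta(d\sigma).
\]
By~\eqref{eq:chain},
\begin{equation}
A_{j+1}=u_j(A_j/u_j)',\qquad B_{j+1}=u_j(B_j/u_j)'.
\label{eq:AB}
\end{equation}
For $j\le\ell$, the polynomial $Q_j$ vanishes at the atoms of $\bar\alpha$ already listed and is positive at the remaining ones, which include $\rho_n$. Hence $A_j>0$, and we may set $H_j=B_j/A_j$.

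For $j<\ell$, equation~\eqref{eq:AB} gives $A_j^2H_j'=A_jB_{j+1}-A_{j+1}B_j$. Consequently
\[
u_j\left(\frac{A_j^2H_j'}{u_jA_{j+1}}\right)'
=u_j\left(\frac{A_jH_{j+1}-B_j}{u_j}\right)'
=A_{j+1}H_{j+1}+A_jH_{j+1}'-B_{j+1}
=A_jH_{j+1}'.
\]
Thus $H_{j+1}'$ is a weighted derivative of $H_j'$. The function $H_\iota'$ has property $(P_n)$, by Step~1 if $\iota=0$ and by Lemma~\ref{lem:rolle}(b) if $\iota=1$. After $n-1$ applications of Lemma~\ref{lem:rolle}(a), we find that $H_\ell'$ has property $(P_1)$.

\medskip\noindent\textbf{Step 3. Use the last atom.}
Only $\rho_n$ contributes to $A_\ell$, and $\lambda_{\ell+1}=\rho_n$. So $A_\ell$ is a positive multiple of $u_\ell$, and $H_\ell'=B_{\ell+1}/A_\ell$. It follows that $B_{\ell+1}\not\equiv0$ and that, at some point $\rho_*$, we have $B_{\ell+1}(\rho_*)=0$ and $B_{\ell+1}'(\rho_*)\le0$. By~\eqref{eq:AB},
\[
0\ge B_{\ell+2}(\rho_*)=\int\sigma^\iota\prod_{i=1}^n(\sigma-\rho_i)^2\,\kappa_{\ell+2}(\rho_*,\sigma)\,\bar\beta(d\sigma).
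\]
Therefore $\bar\beta$ is concentrated on the zeros of $Q_{\ell+2}$. These are also zeros of $Q_{\ell+1}$, so $B_{\ell+1}\equiv0$, a contradiction.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:static}}}]
Let $q$ be stationary with $DV_q\preceq0$ on $\supp q$. Then equality holds in~\eqref{eq:angular} for every antisymmetric $\Omega$. Every element of $SO(d)$ is the exponential of such a matrix, so $q$ is radial. Proposition~\ref{prop:shell} gives $q=p$.
\end{proof}

\begin{remark}[Local minimizers]
It follows that $p$ is the only local minimizer of $S$ on $\Pc$ for the distance $W_\infty$. Indeed, the first variation of $S$ at $q$ is $\varphi=\log(A/B)$~\cite{feydy}. If $q$ is a local minimizer and $\mathsf T$ is a measurable map uniformly close to the identity, differentiating along $q+s(\mathsf T_\#q-q)$ gives $\int(\varphi\circ\mathsf T-\varphi)\,dq\ge0$. Hence every point of $\supp q$ is a local minimum of $\varphi$, and Theorem~\ref{thm:static} applies.
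\end{remark}

\begin{remark}[Targets in a subspace]
Theorems~\ref{thm:static} and~\ref{thm:main} remain true if $p$ is carried by a linear subspace of dimension at least two and is radial within it. To see this, let $q$ be stationary and let $e$ be orthogonal to the subspace. Then $\E[e\cdot Z\mid X]=0$, so
\[
0=\E[(e\cdot X)(e\cdot Z)]=\sum_{m\ge0}\frac1{m!}\Bigl\lVert\int(e\cdot x)\,x^{\otimes m}\alpha(dx)\Bigr\rVert^2.
\]
The term $m=1$ gives $\int(e\cdot x)^2d\alpha=0$. Thus $q$ lies in the subspace, where Theorem~\ref{thm:static} applies. The proof of Theorem~\ref{thm:main} uses symmetry only through the conclusion of Theorem~\ref{thm:static}.
\end{remark}

\subsection{Particles and generic initial laws}\label{sec:particles}

For $\mathbf x=(x_1,\dots,x_N)$, put $w=1/N$ and $q_{\mathbf x}=w\sum_k\delta_{x_k}$. Define $F_N=\Psi-\Phi$, where
\begin{equation}
\begin{aligned}
\Phi(\mathbf x)&=\min_{f\in\R^N}\Bigl\{\int\log\Bigl(\sum_kwe^{f_k+x_k\cdot y}\Bigr)p(dy)-w\sum_kf_k\Bigr\},\\
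\Psi(\mathbf x)&=\min_{g\in\R^N}\Bigl\{\frac12\sum_{k,l}w^2e^{g_k+g_l+x_k\cdot x_l}-w\sum_kg_k\Bigr\}.
\end{aligned}
\label{eq:dual}
\end{equation}
By duality, $F_N(\mathbf x)$ is $S(q_{\mathbf x})$ up to a constant. Both objectives are convex, and~\eqref{eq:plans} shows that $f_k=-\log B(x_k)$ and $g_k=-\log A(x_k)$ satisfy the first-order conditions. The Hessian in $g$ is positive definite, and the Hessian in $f$ is positive definite modulo constant vectors. By the analytic implicit function theorem, $F_N$ is real-analytic on $(\R^d)^N$. Differentiating at the minimizers gives
\[
\nabla_{x_k}F_N(\mathbf x)=-w\,V_{q_{\mathbf x}}(x_k).
\]
The flow of an empirical measure is therefore the gradient system $\dot{\mathbf x}=-N\nabla F_N(\mathbf x)$.

\begin{lemma}\label{lem:second}
Let $d\ge2$ and let $p\in\Pc$ be radial. Suppose that, along a sequence $N\to\infty$, the points $\mathbf x^N$ satisfy $\nabla F_N(\mathbf x^N)=0$ and $D^2F_N(\mathbf x^N)\succeq0$. Then $W_2(q_{\mathbf x^N},p)\to0$.
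\end{lemma}

\begin{proof}
The laws $q_{\mathbf x^N}$ lie in the compact set $\mathcal S$, so we may assume that they converge to some $q\in\mathcal S$. Fix $z\in\supp q$ and a unit vector $e$. By Theorem~\ref{thm:static}, it suffices to show that $e\cdot DV_q(z)e\le0$.

Every neighborhood of $z$ contains a positive fraction of the particles for large $N$. We may thus choose indices $i\ne j$, depending on $N$, with $x_i,x_j\to z$. We move these two particles in opposite directions: let $\xi_i=e$, $\xi_j=-e$, and $\xi_k=0$ otherwise. Below, primes denote derivatives at $s=0$ along $\mathbf x^N+s\xi$. The functions $A,B$ and the conditional moments carrying a subscript $N$ refer to $q_{\mathbf x^N}$.

\medskip\noindent\textbf{Step 1. Bound $\Phi''$ from below.}
Let $\nu_k(y)$ be the probability weights proportional to $e^{f_k+x_k\cdot y}$, and let $\dot f$ be the derivative of a normalized minimizer in~\eqref{eq:dual}. The Hessian of a log-sum-exp is a variance, so
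\[
\Phi''=\int\min_{c\in\R}\sum_k\nu_k(y)\bigl(\dot f_k+\xi_k\cdot y-c\bigr)^2p(dy)
\ge\int\frac{\nu_i\nu_j}{\nu_i+\nu_j}\bigl(2e\cdot y+\dot f_i-\dot f_j\bigr)^2p(dy).
\]
The inequality keeps only the terms $k=i,j$. The measure $\nu_ip$ is $w$ times the conditional law of $Y$ given $X=x_i$. Moreover $\nu_i/\nu_j\le\exp(2R\norm{x_i-x_j})$, since $\log B$ is $R$-Lipschitz. Therefore
\begin{equation}
\Phi''\ge\frac{4w}{1+\exp(2R\norm{x_i-x_j})}\Var_N(e\cdot Y\mid X=x_i).
\label{eq:lower}
\end{equation}

\noindent\textbf{Step 2. Bound $\Psi''$ from above.}
Set
\[
\bar z_k=\E_N[Z\mid X=x_k],\qquad U_{kl}=\xi_k\cdot(x_l-\bar z_k),\qquad
\pi_{kl}=\frac{w^2\exp(x_k\cdot x_l)}{A(x_k)A(x_l)}.
\]
The competitor $g_k-s\,\xi_k\cdot\bar z_k$ in~\eqref{eq:dual} gives an upper bound for $\Psi(\mathbf x^N+s\xi)$ that is exact at $s=0$. Comparing second derivatives,
\[
\Psi''\le\sum_{k,l}\pi_{kl}U_{kl}^2+\sum_{k,l}\pi_{kl}\bigl(U_{kl}U_{lk}+\xi_k\cdot\xi_l\bigr).
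\]
The second sum involves only $k,l\in\{i,j\}$, and is $O(w^2)$ by Lemma~\ref{lem:continuity}. Thus
\begin{equation}
\Psi''\le w\Var_N(e\cdot Z\mid X=x_i)+w\Var_N(e\cdot Z\mid X=x_j)+O(w^2).
\label{eq:upper}
\end{equation}

By hypothesis $\Phi''\le\Psi''$. Divide~\eqref{eq:lower} and~\eqref{eq:upper} by $2w$ and let $N\to\infty$. The conditional covariances are the Hessians of $\log B$ and $\log A$, so Lemma~\ref{lem:continuity} gives, for the law $q$,
\[
\Var(e\cdot Y\mid X=z)\le\Var(e\cdot Z\mid X=z).
\]
By~\eqref{eq:velocity}, this is the required inequality.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:main}(i)}}]
For fixed $N$, Lemma~\ref{lem:moment} shows that every trajectory $\mathbf x(t)$ is bounded. A bounded trajectory of a real-analytic gradient system converges to a critical point~\cite{lojasiewicz}.

Consider a critical point at which $D^2F_N$ has a negative eigenvalue. Lemma~\ref{lem:escape}, with $T\to\infty$, provides a ball around it such that the points whose trajectories stay in that ball forever form a null set. The interiors of countably many such balls cover all these critical points. A trajectory converging to one of them lies, at some integer time, in one of the corresponding null sets. The time-$t$ maps are local diffeomorphisms, so the initial points of such trajectories form a null set.

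Thus almost every trajectory converges to a critical point with $D^2F_N\succeq0$. Let $\delta_N$ be the supremum of $W_2(q_{\mathbf x},p)$ over these critical points. It is finite because $\mathcal S$ is compact, and it tends to zero by Lemma~\ref{lem:second}.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:main}(ii)}}]
The function $S$ is continuous on the compact set $\mathcal S$ and vanishes only at $p$. Choose $a>0$ such that $q\in\mathcal S$ and $S(q)<a$ imply $W_2(q,p)\le\eta$. Define
\[
\mathcal U=\{q_0\in\mathcal P(K):S(q_t)<a\text{ for some }t\ge0\}.
\]
This set is open, because $q_0\mapsto S(q_t)$ is continuous for each $t$. For all large $N$, part~(i) and the continuity of $S$ show that $q_{\mathbf x}\in\mathcal U$ for almost every $\mathbf x\in K^N$. Hence $\mathcal U$ is dense.

If $q_0\in\mathcal U$, every limit point of the flow is stationary and has energy below $a$, by~\eqref{eq:edi} and Lemma~\ref{lem:limit}. Thus $\limsup_tW_2(q_t,p)\le\eta$. Intersecting over $\eta=1/k$ and applying Baire's theorem in the compact space $\mathcal P(K)$ completes the proof.
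\end{proof}

\subsection{Initial densities}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:main}(iii)}}]
Suppose that both alternatives fail. Then there are times $t_k\ge k$ with
\begin{equation}
\int_{t_k}^{kt_k}\norm{V_s}_{L^2(q_s)}\,ds\le\frac1k.
\label{eq:slow}
\end{equation}
By Lemma~\ref{lem:limit}, along a subsequence $q_{t_k}$ converges to a stationary law $q\ne p$. By~\eqref{eq:slow}, $W_2(q_s,q)\to0$ uniformly for $s\in[t_k,kt_k]$.

Theorem~\ref{thm:static} gives $z\in\supp q$ such that $H=DV_q(z)$ has largest eigenvalue $\lambda>0$. Take $\delta$ from Lemma~\ref{lem:escape}. By Lemma~\ref{lem:continuity}, there is a closed ball $U$ with center $z$ and radius $r$ on which $\norm{DV_s-H}_{\mathrm{op}}\le\delta$ for all $s\in[t_k,kt_k]$ and all large $k$. Let
\[
E_k=\{a\in\R^d:X_s(a)\in U\text{ for all }s\in[t_k,kt_k]\}.
\]
By~\eqref{eq:slow} and Markov's inequality, the characteristics that travel at least $r/2$ during this interval have $q_0$-mass at most $2/(rk)$. The open ball of radius $r/2$ about $z$ has positive $q$-mass. Hence there is $\mu>0$ with $q_0(E_k)\ge2\mu$ for all large $k$. On the other hand, Lemma~\ref{lem:escape} gives
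\begin{equation}
\Leb^d\bigl(X_{t_k}(E_k)\bigr)\le(2r)^de^{-\lambda(k-1)t_k/2}.
\label{eq:thin}
\end{equation}

We now bound the compression that can have occurred before time $t_k$. The maps $X_t$ are $C^1$ diffeomorphisms, and Liouville's formula and~\eqref{eq:velocity} give
\[
\log\det DX_t(a)=\int_0^t\tr DV_s(X_s(a))\,ds\ge-J_t(a),
\qquad
J_t(a):=\int_0^t\tr\Cov_s\bigl(Z\mid X=X_s(a)\bigr)\,ds.
\]
Here $\Cov_s$ refers to the self-plan of $q_s$. We have $J_t\ge0$ and $\int J_t\,dq_0\le Ct$, where $C=\sup_s\int\norm x^2dq_s$ is finite by Lemma~\ref{lem:moment}. The set $E_k'=E_k\cap\{J_{t_k}\le Ct_k/\mu\}$ therefore satisfies $q_0(E_k')\ge\mu$. By a change of variables and~\eqref{eq:thin},
\[
\Leb^d(E_k')\le(2r)^d\exp\Bigl(\frac{Ct_k}\mu-\frac{\lambda(k-1)t_k}2\Bigr)\longrightarrow0.
\]
This contradicts $q_0\ll\Leb^d$.
\end{proof}

\subsection{Radial densities and random tilts of the target}

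For a probability vector $w=(w_1,\dots,w_n)$ with positive entries, define
\[
\mathcal Z_w=\Bigl\{r:\ 0\le r_1<\dots<r_n,\ \ \sum_iw_i\varsigma_{r_i}\text{ is stationary}\Bigr\}.
\]

\begin{lemma}\label{lem:countable}
Let $d\ge2$, let $p\in\Pc$ be radial, and suppose that every $\mathcal Z_w$ is countable. Then $q_t\to p$ for every radial $q_0\in\Pc$ with $q_0\ll\Leb^d$.
\end{lemma}

\begin{proof}
By uniqueness, $q_t$ is radial. For a radial law $q$, write $V_q(re)=v_q(r)e$ for unit vectors $e$ and $r\in\R$. Suppose that $q_t\not\to p$. By Lemma~\ref{lem:limit} and Proposition~\ref{prop:shell}, the set $\omega$ of limit points is compact and consists of stationary laws, different from $p$, each carried by finitely many spheres.

\medskip\noindent\textbf{Step 1. Choose a limit point.}
The laws carried by at most $m$ spheres form a closed set. By Baire's theorem, the number of spheres is bounded on some nonempty relatively open subset of $\omega$. Choose a law $q^*=\sum_{i=1}^nw_i\varsigma_{r_i}$ in that subset with the largest number of spheres, where $r_1<\dots<r_n$. Every law in $\omega$ sufficiently close to $q^*$ has exactly $n$ spheres, one near each $r_i$.

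For $i<n$, choose a compact interval $I_i\subset(r_i,r_{i+1})$ of positive length on which $v_{q^*}$ does not vanish. Let $\chi_i$ be smooth, equal to one to the left of $I_i$ and zero to its right. By Lemma~\ref{lem:continuity}, there are $c,\tau_0>0$ such that $|v_q|\ge c$ on $\bigcup_iI_i$ for every radial $q$ with $W_2(q,q^*)\le\tau_0$. After decreasing $\tau_0$, if such a law $q$ belongs to $\omega$, then $\int\chi_i(\norm x)\,dq$ is the total mass of its first $i$ spheres.

\medskip\noindent\textbf{Step 2. Show that $q_t\to q^*$.}
Whenever $W_2(q_t,q^*)\le\tau_0$, the mass crossing $I_i$ is controlled by the dissipation:
\begin{equation}
\left|\frac d{dt}\int\chi_i(\norm x)\,dq_t\right|\le\frac{\norm{\chi_i'}_\infty}c\,\norm{V_t}_{L^2(q_t)}^2.
\label{eq:flux}
\end{equation}
Suppose that $q_t\not\to q^*$. Take $t_k\to\infty$ with $q_{t_k}\to q^*$. For each sufficiently small $\tau\in(0,\tau_0]$ and all large $k$, there is a first time $s_k>t_k$ with $W_2(q_{s_k},q^*)=\tau$. A subsequential limit of $q_{s_k}$ belongs to $\omega$ and is at distance $\tau$ from $q^*$. Integrating~\eqref{eq:flux} over $[t_k,s_k]$ and using~\eqref{eq:edi} shows that this limit has the same weights $w$. Since $\tau$ ranges over an interval, $\mathcal Z_w$ is uncountable, a contradiction.

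\medskip\noindent\textbf{Step 3. Use the repelling sphere.}
On a sphere of radius $r_i>0$, the eigenvalues of $DV_{q^*}$ are $v_{q^*}'(r_i)$ and $v_{q^*}(r_i)/r_i=0$. At the origin they all equal $v_{q^*}'(0)$. Proposition~\ref{prop:shell} therefore gives $v_{q^*}'(r_i)>0$ for some $i$. By Step~2 and Lemma~\ref{lem:continuity}, there are $\lambda>0$, a time $t_0$ and a compact interval $I$ centered at $r_i$ such that, for $t\ge t_0$, we have $v_{q_t}'\ge\lambda$ on $I$ and $v_{q_t}$ points strictly outward at both endpoints.

A characteristic whose radius lies in $I$ at time $t$ has therefore had its radius in $I$ throughout $[t_0,t]$. At time $t_0$, all such radii lie in an interval of length at most $|I|e^{-\lambda(t-t_0)}$. The law of $\norm x$ under $q_{t_0}\ll\Leb^d$ has no atoms, so $q_t(\{\norm x\in I\})\to0$. This contradicts $q_t\to q^*$ and $w_i>0$.
\end{proof}

To verify the hypothesis of Lemma~\ref{lem:countable}, we use two facts from real-analytic geometry~\cite[Sections~2 and~3]{bierstone-milman}.
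\begin{enumerate}
\item[(A1)] The common zero set of finitely many analytic functions on an open subset of a Euclidean space is a countable union of connected analytic submanifolds, on each of which a given analytic map has constant rank. This follows from semianalytic stratification by repeatedly stratifying the lower-dimensional set where the rank drops.
\item[(A2)] Let $h(c,\sigma)$ be analytic near $C\times I$, where $C$ is a compact semialgebraic set and $I$ is a compact interval. There is $M$ such that each $h(c,\cdot)$, $c\in C$, either vanishes identically or has at most $M$ zeros in $I$.
\end{enumerate}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:radial}}}]
By Lemma~\ref{lem:countable}, it suffices to prove the following for fixed integers $n,m\ge1$: almost surely, for every $w$ with $n$ entries, the set $\mathcal Z_w\cap\{r_n<m\}$ associated with $p_\theta$ is countable.

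\medskip\noindent\textbf{Step 1. Introduce the energy of $n$ spheres.}
Let $\bar p_\theta$ be the law of $\sigma=\norm y^2$ under $p_\theta$. Its support is an infinite subset of $[0,R^2]$. On the open set $O=\{r\in\R^n:|r_1|<r_2<\dots<r_n<m\}$, define
\[
\begin{aligned}
F(\theta,w,r)={}&\min_g\Bigl\{\frac12\sum_{i,j}w_iw_je^{g_i+g_j}\kappa(r_i^2r_j^2)-\sum_iw_ig_i\Bigr\}\\
&-\min_f\Bigl\{\int\log\Bigl(\sum_iw_ie^{f_i}\kappa(r_i^2\sigma)\Bigr)\bar p_\theta(d\sigma)-\sum_iw_if_i\Bigr\}.
\end{aligned}
\]
Exactly as for~\eqref{eq:dual}, the minimizers are the values of $-\log A$ and $-\log B$ on the spheres of $q=\sum_iw_i\varsigma_{|r_i|}$, and they are nondegenerate, modulo constants in the case of $f$. Hence $F$ is analytic in $(w,r)$ and any finite number of the $\theta_j$, and $\partial_{r_i}F=-w_iv_q(r_i)$. It suffices to show that all the sets $\{r\in O:\nabla_rF=0\}$ are countable. We also have
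\begin{equation}
\partial_{\theta_j}F=-\Cov_{\bar p_\theta}\bigl(\sigma^j,\log G_{a,r}\bigr),
\qquad G_{a,r}(\sigma):=\sum_ia_i\kappa(r_i^2\sigma),
\label{eq:tilt}
\end{equation}
where $a$ is the positive probability vector proportional to $(w_ie^{f_i})_i$ at the minimizer.

Apply (A2) to the functions
\begin{equation}
c_*+\sum_{l=0}^nc_l\log G_{a^l,r^l}(\sigma),\qquad\sigma\in[0,R^2],
\label{eq:family}
\end{equation}
with $(c_*,c_0,\dots,c_n)$ in the unit sphere, $a^l$ in the closed simplex and $r^l\in[-m,m]^n$. This is legitimate because $G_{a,r}\ge1$ on $[0,R^2]$. We obtain $M\ge1$ such that each function of the form~\eqref{eq:family} vanishes identically or has at most $M$ zeros. Freeze the coordinates $\theta_j$ with $j>M$, and regard $\theta$ as a variable in $\R^M$.

\medskip\noindent\textbf{Step 2. Reduce to a rank estimate.}
By (A1), the set $\{(\theta,w,r):\nabla_rF=0\}$ is a countable union of manifolds $\mathcal M$ on which the projection to $(\theta,w)$ has constant rank. Those on which this projection is an immersion contribute countably many points to each fiber. We claim that on every other $\mathcal M$, the projection to $\theta$ is nowhere a submersion. Sard's theorem then shows that almost every $\theta\in\R^M$ avoids the projections of all such manifolds.

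Suppose that the claim fails at some point. By the constant rank theorem, there are local coordinates $(u,s)$ on $\mathcal M$ in which $(\theta,w)$ depends only on $u$ and $s$ ranges over a ball of positive dimension. Since $\nabla_rF=0$ on $\mathcal M$, the restriction of $F$ to $\mathcal M$ is a function $\widetilde F(u)$, and
\[
\partial_\theta F\,D_u\theta+\partial_wF\,D_uw=D\widetilde F(u).
\]
Fix $u$ such that $D_u\theta$ is surjective. Multiplying by a right inverse shows that, as $s$ varies, the vector $\partial_\theta F$ stays in an affine subspace of dimension at most $n-1$, the dimension of the space of weights.

\medskip\noindent\textbf{Step 3. Derive a contradiction.}
Write $G_s$ for the function in~\eqref{eq:tilt} at the point $(u,s)$. For any $s_0,\dots,s_n$, affine dependence and~\eqref{eq:tilt} give $(c_0,\dots,c_n)\ne0$ such that $h=\sum_lc_l\log G_{s_l}$ is uncorrelated with $\sigma,\dots,\sigma^M$. Thus $\tilde h=h-\int h\,d\bar p_\theta$ is orthogonal to all polynomials of degree at most $M$.

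If $\tilde h\not\equiv0$, it has at most $M$ zeros. There is then a polynomial $P$ of degree at most $M$ such that $P\tilde h>0$ on $[0,R^2]$ outside a finite set. This contradicts orthogonality, because $\bar p_\theta$ has infinite support. So $h$ is constant. Differentiating in $\sigma$, we conclude that any $n+1$ of the meromorphic functions $G_s'/G_s$ are linearly dependent.

These functions therefore span a finite-dimensional space, and the complex zeros of all the $G_s$ lie in one closed discrete subset of $\mathbb C$. By the argument principle, the multiplicity at each point of this set is continuous in $s$, hence constant. Each $G_s$ is entire of order at most $1/2$, with $G_s(0)=1$. Hadamard's factorization theorem now shows that $G_s$ does not depend on $s$. Its Taylor coefficients determine the moments of $\sum_ia_i\delta_{r_i^2}$, so $r$ does not depend on $s$ either. This is impossible, since $s\mapsto r(u,s)$ is injective. The claim is proved.

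\medskip\noindent\textbf{Step 4. Integrate over the remaining coordinates.}
The equation $\nabla_rF=0$ defines a closed set as $\theta$ ranges over the separable Banach space with norm $\sum_j|\theta_j|R^{2j}$. The pairs $(\theta,w)$ with an uncountable fiber form a Suslin set~\cite[Theorem~29.19]{kechris}, so its projection to $\theta$ is universally measurable. By Steps~2 and~3, each section of this projection at fixed $(\theta_j)_{j>M}$ is Lebesgue-null in $\R^M$. The vector $(\theta_1,\dots,\theta_M)$ has a density and is independent of the other coordinates. Fubini's theorem shows that the projection has probability zero.
\end{proof}

\section{Conclusion}

For every compactly supported radial target in dimension $d\ge2$ and every $\varepsilon>0$, the target is the only stationary law of the Sinkhorn flow without an expanding direction. As a result, no error of order $\varepsilon d$ remains for randomly initialized particles as $N\to\infty$, or for Baire-generic initial laws on a ball. Exact convergence also holds from all compactly supported radial densities, for almost every radial tilt of a radial target that is not carried by finitely many spheres.

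Two questions remain for radial targets. The first is the rate at which $\delta_N$ tends to zero. The second is whether the alternative~\eqref{eq:nostall} can occur. By~\eqref{eq:edi} and the Cauchy--Schwarz inequality, it forces $S(q_t)-\lim_sS(q_s)\ge c'/t$ for all large $t$. An $o(1/t)$ bound on this gap, even along a sequence of times, would thus give convergence from every compactly supported density.

\end{document}
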